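# The Optimal Critical Region of Successive Linear Programming for Noisy Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many non-smooth objectives are compositions $\omega\circ F$ of a known convex function and a smooth map whose values and Jacobians are available only up to errors of sizes $\epsilon_F$ and $\epsilon_{F'}$. Hansknecht, Kirches, and Manns showed that a stabilized successive linear programming algorithm returns infinitely often to a critical region whose level is of order $\sqrt{\epsilon_F+\epsilon_{F'}}$.

We determine the smallest level that can be guaranteed. For $L$-Lipschitz $\omega$ it is exactly $L\sqrt{\epsilon_F^2+\gamma^2\epsilon_{F'}^2}$, where $\gamma$ is the Euclidean radius of the unit trust region. Below this level the critical region can be empty. We give a successive linear programming algorithm for which at most $O(\tau^{-2})$ iterates exceed the level by more than $\tau$, and we show that this exponent is optimal. A variant attains the same level without knowing any noise level or Lipschitz constant.

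## 1 Introduction

Exact penalty methods, minimax problems, and regularized data fitting lead to objectives whose kinks are known explicitly, while their smooth ingredients come from simulations or measurements. A common form is

$$\min_{x\in\mathbb R^n}\ \phi(x):=\omega(F(x)),\tag{P}$$

with a convex $L$-Lipschitz function $\omega:\mathbb R^p\to\mathbb R$ and a smooth map $F:\mathbb R^n\to\mathbb R^p$. We suppose that only

$$\tilde F=F+\delta_F,\qquad \tilde F'=F'+\delta_{F'},\qquad \|\delta_F(x)\|\le\epsilon_F,\quad \|\delta_{F'}(x)\|\le\epsilon_{F'},\tag{1}$$

can be evaluated. Here $\|\cdot\|$ is the Euclidean norm or the induced operator norm. The errors are otherwise arbitrary, so they may be biased and discontinuous.

Fix a trust-region norm $\|\cdot\|_{\rm LP}$ and let $\gamma:=\max\{\|d\|:\|d\|_{\rm LP}\le1\}$. With $\tilde\phi:=\omega\circ\tilde F$, the noisy criticality measure and the critical region of [10] are

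$$\tilde\Psi(x):=\tilde\phi(x)-\min_{\|d\|_{\rm LP}\le1}\omega\big(\tilde F(x)+\tilde F'(x)d\big),\qquad C(\delta):=\{x:\tilde\Psi(x)\le\delta\}.$$

We ask for the smallest $\delta$ at which an algorithm can be guaranteed to approach $C(\delta)$.

**Noisy functions.** Without noise, successive linear programming for (P) converges globally [4], and methods of this type reach criticality $\tau$ in $O(\tau^{-2})$ evaluations [7]. This bound persists, up to a logarithm, if the algorithm can make the errors as small as it needs [9].

For irreducible errors and smooth objectives, Sun and Nocedal [15] and Cao, Berahas, and Scheinberg [5] relax the trust-region acceptance test by a multiple of the noise level. They obtain regions of order $\sqrt{\epsilon_F}+\epsilon_{F'}$; see also the survey [2]. Smooth problems admit bounds that are linear in the gradient error, for example for Frank–Wolfe methods [12], because function values can be ignored. In (P), the values of $F$ determine which pieces of $\omega$ are active, so their errors enter the search direction.

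The closest work is that of Hansknecht, Kirches, and Manns [10], who transfer the relaxation of [15] to (P). Their Theorem 3.14 states that $\tilde\Psi$ vanishes at some iterate, or $\tilde\phi(x_k)\to-\infty$, or infinitely many iterates lie in $C(\delta_{\max})$. For small noise, $\delta_{\max}$ is of order $\sqrt{\epsilon_F+\epsilon_{F'}}$. A square root of the value noise also appears in the recent analysis of inequality constrained problems by Oztoprak and Byrd [13, Theorem 3.8]. Noisy non-smooth problems without composite structure are treated in [3]. Chayti and Fakhouri [8] study composite problems with unbiased random errors, which can be averaged out.

**Contribution.** We replace $\delta_{\max}$ by the optimal level $\delta_*$. If only the Lipschitz constant of $\omega$ is prescribed, then

$$\delta_*=L\sqrt{\epsilon_F^2+\gamma^2\epsilon_{F'}^2}.\tag{2}$$

Formula (3) below refines this for penalty functions and smooth problems. We prove the following.

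1. If $\phi$ is bounded below, our algorithm either stops in $C(\delta_*)$ or satisfies $\tilde\Psi(x_k)\to\delta_*$ along the whole sequence. At most $O(\tau^{-2})$ iterates lie outside $C(\delta_*+\tau)$ (Theorem 3.5).
2. For all noise levels and trust-region norms, there is an instance on which $C(\delta)$ is empty for every $\delta<\delta_*$ (Theorem 4.2). The exponent in $\tau^{-2}$ is optimal as well (Proposition 4.3).
3. The level $\delta_*$ can be attained without knowing the noise levels. The same procedure returns a point whose noiseless criticality is asymptotically at most $2L(\epsilon_F+\gamma\epsilon_{F'})$ (Theorem 3.6). Without such knowledge, no deterministic method can lower either coefficient (Proposition 4.4).

The algorithm of [10] has to be modified for this, since it can cycle at the square-root level (Proposition 4.1). The main new tool is Lemma 3.3. It shows that the two kinds of error, accumulated over many steps, combine as a root sum of squares.

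**Structure of the Remainder.** Section 2 describes the algorithm and Section 3 analyzes it. Section 4 contains the examples that prove optimality, and Section 5 concludes. Two proofs are deferred to the appendix.

## 2 A Filtered Successive Linear Programming Algorithm

Let $\Lambda$ be the closed convex hull of all subgradients of $\omega$. Choose $m\ge0$ such that $m\le\|\lambda\|\le L$ for all $\lambda\in\Lambda$, and put $\sigma:=\sqrt{L^2-m^2}$. The choice $m=0$ is always possible. For a penalty function $\omega(y)=y_1+\nu\sum_{i\ge2}|y_i|$, one can take $m=1$ and $\sigma=\nu\sqrt{p-1}$. Our target level is

$$\delta_*:=\max_{m\le t\le L}\Big(\epsilon_F\sqrt{L^2-t^2}+\gamma\epsilon_{F'}\,t\Big)=\begin{cases}\sigma\epsilon_F+m\gamma\epsilon_{F'}&\text{if }\sigma\gamma\epsilon_{F'}\le m\epsilon_F,\\[2pt] L\sqrt{\epsilon_F^2+\gamma^2\epsilon_{F'}^2}&\text{otherwise.}\end{cases}\tag{3}$$

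It never exceeds the value in (2) and equals it for $m=0$. Inserting $t=m$ and $t=L$ gives

$$\sigma\epsilon_F\le\delta_*,\qquad L\gamma\epsilon_{F'}\le\delta_*.\tag{4}$$

We abbreviate $\tilde F_k:=\tilde F(x_k)$, $\tilde F'_k:=\tilde F'(x_k)$, $\tilde\Psi_k:=\tilde\Psi(x_k)$, and $\tilde\ell_k(d):=\omega(\tilde F_k+\tilde F'_kd)$. Besides $x_k$, we maintain an estimate $z_k$ of $F(x_k)$. Given a symmetric matrix $B_k$, a *filtered step* of size $\alpha_k\in(0,1]$ from $(x_k,z_k)$ is defined as follows.

- **(S1)** Compute $d_k^{\rm LP}\in\arg\min_{\|d\|_{\rm LP}\le1}\tilde\ell_k(d)$ and the Cauchy step $d_k^C:=\alpha_kd_k^{\rm LP}$.
- **(S2)** Set $y_k:=(1-\alpha_k)z_k+\alpha_k\tilde F_k$ and $\tilde q_k(d):=\omega(y_k+\tilde F'_kd)+\frac12\langle d,B_kd\rangle$.
- **(S3)** Choose any $d_k$ with $\|d_k\|\le\gamma\alpha_k$ and $\tilde q_k(d_k)\le\tilde q_k(d_k^C)$, for example $d_k^C$.
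- **(S4)** The result is $(x^+,z^+):=(x_k+d_k,\ y_k+\tilde F'_kd_k)$.

If $\omega$ and $\|\cdot\|_{\rm LP}$ are polyhedral, then (S1) is a linear program. Its value also yields $\tilde\Psi_k$. The same number $\alpha_k$ sets the trust-region radius and the weight of the new observation, and the analysis depends on this coupling.

A *chain* is a finite sequence of filtered steps in which each step starts from the result of the previous one, and the first starts from a pair $(x,\tilde F(x))$.

**Algorithm.** Trial points are compared with a reference value $W_k$. This value receives the allowance

$$\vartheta:=2L\epsilon_F+\tfrac52\delta_*$$

once per chain, whereas the ratio test of [10] grants an allowance in every iteration. We call $\mathcal S(x):=(x,\tilde F(x),\tilde\phi(x)+\vartheta)$ the *fresh state* at $x$.

> **Algorithm 1.** Given $x_0\in\mathbb R^n$ and $M_0>0$, set $(x_0,z_0,W_0):=\mathcal S(x_0)$. For $k=0,1,\dots$:
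>
> 1. Compute $\pi_k:=\tilde\Psi_k-\delta_*$. If $\pi_k\le0$, stop and return $x_k$.
> 2. Compute a filtered step of size $\alpha_k:=\min(1,\pi_k/M_k)$, with result $(x^+,z^+)$. Set $W^+:=W_k-\frac12\alpha_k\pi_k$.
> 3. If $\tilde\phi(x^+)\le W^+$, *accept*: set $M_{k+1}:=M_k$ and $(x_{k+1},z_{k+1},W_{k+1}):=(x^+,z^+,W^+)$. Optionally, replace this state by $\mathcal S(\hat x)$ for any point $\hat x$ with $\tilde\phi(\hat x)+\vartheta\le W^+$.
> 4. Otherwise, *reject*: set $M_{k+1}:=2M_k$ and $(x_{k+1},z_{k+1},W_{k+1}):=\mathcal S(x_k)$.

The option in Step 3 admits long steps, such as Newton steps, when they reduce the objective enough. Without it, and with $d_k=d_k^C$, an iteration costs one linear program and one evaluation of $\tilde F$ and $\tilde F'$.

**Remark 2.1.** The ingredients have precedents. Damping the minimizer of the linearized model over a fixed set is the basic method of Vladarean, Doikov, Jaggi, and Flammarion [17]. Moving averages of inner function values with a Jacobian correction come from stochastic compositional optimization [1, 8, 14] and resemble complementary filters [11]. Testing against a predicted decrease accumulated since a reference iterate follows Toint [16]. The additive allowance follows [10, 15].

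## 3 Convergence Analysis of Algorithm 1

After stating the assumptions, we bound the criticality accumulated along a chain. This estimate limits the number of rejected steps, which in turn gives the convergence theorem.

### 3.1 Standing Assumptions and Stationarity

Throughout this section, (1) and the following assumptions hold.

**Assumption 1.** The function $\omega$ is convex and $L$-Lipschitz with $L>0$, and $\|\lambda\|\ge m\ge0$ for all $\lambda\in\Lambda$.

**Assumption 2.** The map $F$ is differentiable, and $F'$ is Lipschitz with constant $L^{F'}>0$.

**Assumption 3.** There is $\beta\ge0$ with $\|B_k\|\le\beta$ for all $k$.

These are no stronger than the hypotheses used in [10], whose Lemma 3.4 also needs the two-sided bound on $B_k$. We need neither Lipschitz continuity of $F$ nor polyhedrality of $\omega$. The analysis involves the constant

$$H:=\gamma^2(LL^{F'}+2\beta)+4\sigma\epsilon_F,$$

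which the algorithm does not know.

Let $\Psi$ be defined like $\tilde\Psi$, but with $F$ and $F'$. It is continuous and vanishes exactly at the first-order critical points of (P). Part (b) of the next lemma is a variant of [13, Lemma 3.5].

**Lemma 3.1.**

(a) Any two elements of $\Lambda$ have distance at most $2\sigma$.

(b) For all $x$, we have $|\Psi(x)-\tilde\Psi(x)|\le2\sigma\epsilon_F+L\gamma\epsilon_{F'}\le3\delta_*$.

*Proof.* See Appendix A. ∎

### 3.2 Analysis of the Criticality Measure along a Chain

Consider a chain $(x_0,z_0),\dots,(x_K,z_K)$ with $K\ge1$ and arbitrary step sizes $\alpha_k\in(0,1]$. Write $\delta_k:=\delta_F(x_k)$ and $e_k:=z_k-F(x_k)$, so that $e_0=\delta_0$.

**Lemma 3.2.** For $0\le k<K$, we have

$$\omega(z_{k+1})\le(1-\alpha_k)\,\omega(z_k)+\alpha_k\tilde\ell_k(d_k^{\rm LP})+\beta\gamma^2\alpha_k^2,\tag{5}$$

and there is $r_k\in\mathbb R^p$ with

$$e_{k+1}=(1-\alpha_k)e_k+\alpha_k(\delta_k+r_k),\qquad\|r_k\|\le\gamma\epsilon_{F'}+\tfrac12\gamma^2L^{F'}\alpha_k.\tag{6}$$

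*Proof.* Both $d_k$ and $d_k^C$ have norm at most $\gamma\alpha_k$. Thus (S3) and Assumption 3 give

$$\omega(z_{k+1})\le\omega(y_k+\tilde F'_kd_k^C)+\beta\gamma^2\alpha_k^2.$$

Since $y_k+\tilde F'_kd_k^C=(1-\alpha_k)z_k+\alpha_k(\tilde F_k+\tilde F'_kd_k^{\rm LP})$, convexity yields (5).

Define $r_k$ by $\alpha_kr_k=F(x_k)+\tilde F'_kd_k-F(x_{k+1})$. The identity in (6) then follows from (S2) and (S4). By (1) and Assumption 2, $\alpha_k\|r_k\|\le\epsilon_{F'}\|d_k\|+\frac12L^{F'}\|d_k\|^2$, which gives the bound. ∎

Combining (5) with a separate bound on each $\|\tilde F_k-z_k\|$ leads only to the level $L(2\epsilon_F+\gamma\epsilon_{F'})$. To reach $\delta_*$, we average subgradients backwards along the chain. The value errors then act on the deviation of a subgradient from this average, and the Jacobian errors act on the average itself. A variance identity bounds the two effects jointly.

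**Lemma 3.3.** Every chain satisfies

$$\sum_{k=0}^{K-1}\alpha_k(\tilde\Psi_k-\delta_*)\le\phi(x_0)-\phi(x_K)+\frac52\delta_*+\frac H2\sum_{k=0}^{K-1}\alpha_k^2.$$

*Proof.* All sums run over $0\le k<K$. Choose $g_k\in\partial\omega(\tilde F_k)$. Since $z_k-\tilde F_k=e_k-\delta_k$, we have $\tilde\phi(x_k)-\omega(z_k)\le\langle g_k,\delta_k-e_k\rangle$. Inserting this and $\tilde\ell_k(d_k^{\rm LP})=\tilde\phi(x_k)-\tilde\Psi_k$ into (5) gives

$$\alpha_k\tilde\Psi_k\le\omega(z_k)-\omega(z_{k+1})+\alpha_k\langle g_k,\delta_k-e_k\rangle+\beta\gamma^2\alpha_k^2.\tag{7}$$

*Step 1: Elimination of $e_k$.* Choose $\lambda_K\in\partial\omega(F(x_K))$ and define

$$\lambda_k:=(1-\alpha_k)\lambda_{k+1}+\alpha_kg_k,\qquad k=K-1,\dots,0.$$

All $\lambda_k$ lie in $\Lambda$. By (6),

$$\langle\lambda_{k+1},e_{k+1}\rangle-\langle\lambda_k,e_k\rangle=-\alpha_k\langle g_k,e_k\rangle+\alpha_k\langle\lambda_{k+1},\delta_k+r_k\rangle.$$

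With $V_k:=\omega(z_k)-\langle\lambda_k,e_k\rangle$, inequality (7) therefore becomes

$$\alpha_k\tilde\Psi_k\le V_k-V_{k+1}+\alpha_k\langle g_k-\lambda_{k+1},\delta_k\rangle-\alpha_k\langle\lambda_{k+1},r_k\rangle+\beta\gamma^2\alpha_k^2.\tag{8}$$

The subgradient inequality for $\lambda_K$ gives $V_K\ge\phi(x_K)$. The one for $g_0$, together with Lemma 3.1(a) and (4), gives

$$V_0\le\phi(x_0)+\langle g_0-\lambda_0,\delta_0\rangle\le\phi(x_0)+2\delta_*.$$

Put $s_k:=\|g_k-\lambda_{k+1}\|\le2\sigma$ and $t_k:=\|\lambda_{k+1}\|\in[m,L]$. Since $1-\sqrt{1-\alpha_k}\le\alpha_k$, we have $s_k\le\sqrt{1-\alpha_k}\,s_k+2\sigma\alpha_k$. Summing (8) and using the bound on $r_k$, we obtain

$$\sum\alpha_k\tilde\Psi_k\le\phi(x_0)-\phi(x_K)+2\delta_*+\frac H2\sum\alpha_k^2+N,\tag{9}$$

where

$$N:=\sum\alpha_k\big(\epsilon_F\sqrt{1-\alpha_k}\,s_k+\gamma\epsilon_{F'}t_k\big).$$

*Step 2: A joint bound on $s_k$ and $t_k$.* The definition of $\lambda_k$ implies

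$$\|\lambda_k\|^2=(1-\alpha_k)t_k^2+\alpha_k\|g_k\|^2-\alpha_k(1-\alpha_k)s_k^2,$$

or equivalently

$$\alpha_k\big((1-\alpha_k)s_k^2+t_k^2\big)=\alpha_k\|g_k\|^2+\|\lambda_{k+1}\|^2-\|\lambda_k\|^2.$$

Let $A:=\sum\alpha_k$, and define $S,T\ge0$ by

$$S^2:=\frac1A\sum\alpha_k(1-\alpha_k)s_k^2,\qquad T^2:=\frac1A\sum\alpha_kt_k^2.$$

Then $m\le T\le L$. We sum the last identity and use $\|g_k\|\le L$ and $\|\lambda_K\|^2-\|\lambda_0\|^2\le\sigma^2$. This gives

$$S^2+T^2\le L^2+\sigma^2/A.\tag{10}$$

*Step 3: Comparison with $\delta_*$.* Let $\kappa:=\sqrt{1+1/A}$ and define $t\in[m,L]$ by $t^2:=m^2+(T^2-m^2)/\kappa^2$. Then $T\le\kappa t$, and (10) reads

$$S^2\le\kappa^2\sigma^2-(T^2-m^2)=\kappa^2(L^2-t^2).$$

The Cauchy–Schwarz inequality and (3) now yield

$$N\le A(\epsilon_FS+\gamma\epsilon_{F'}T)\le A\kappa\,\delta_*=\sqrt{A^2+A}\;\delta_*\le\big(A+\tfrac12\big)\delta_*.$$

Inserting this into (9) proves the claim. ∎

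### 3.3 Lower Bounds on the Trust-region Radii

The trust-region radius in iteration $k$ of Algorithm 1 is $\gamma\alpha_k$. It can become small only when $\pi_k$ does.

**Lemma 3.4.** A trial step with $M_k\ge H$ is accepted. Consequently, at most

$$R:=\max\big(0,\lceil\log_2(H/M_0)\rceil\big)$$

steps are rejected, and every step satisfies $\alpha_k\ge\min(1,\pi_k/\bar M)$ with $\bar M:=\max(M_0,2H)$.

*Proof.* Let $j\le k$ be the last index whose state was set to a fresh state. Steps $j,\dots,k-1$ were accepted, and together with the trial step they form a chain from $x_j$ to $x^+$. For $j\le i\le k$ we have $M_i=M_k\ge H$, hence $H\alpha_i\le\pi_i$. Lemma 3.3 and $|\tilde\phi-\phi|\le L\epsilon_F$ give

$$\frac12\sum_{i=j}^k\alpha_i\pi_i\le\phi(x_j)-\phi(x^+)+\frac52\delta_*\le\tilde\phi(x_j)-\tilde\phi(x^+)+\vartheta.$$

Since $W^+=\tilde\phi(x_j)+\vartheta-\frac12\sum_{i=j}^k\alpha_i\pi_i$, this is the acceptance condition. Thus $M_k$ is doubled only while it is smaller than $H$, which implies the other claims. ∎

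### 3.4 Global Convergence Theorem

**Theorem 3.5.** Suppose that (1) and Assumptions 1–3 hold. Then at least one of the following is true for Algorithm 1.

(a) It stops at a point of $C(\delta_*)$.

(b) $\lim_{k\to\infty}\tilde\phi(x_k)=-\infty$.

(c) $\sum_{k=0}^\infty(\tilde\Psi_k-\delta_*)^2<\infty$. In particular, for every $\delta>\delta_*$, all but finitely many iterates lie in $C(\delta)$.

If $\phi(x_0)-\inf\phi\le D<\infty$, then for every $\tau>0$,

$$\#\{k:x_k\notin C(\delta_*+\tau)\}\le R+2\big(D+(R+2)\vartheta\big)\max\Big(\frac1\tau,\frac{\bar M}{\tau^2}\Big).\tag{11}$$

All iterates not counted in (11) satisfy $\Psi(x_k)\le4\delta_*+\tau$.

*Proof.* Every state satisfies $\tilde\phi(x_k)\le W_k$, because it is fresh or has passed the acceptance test. An accepted step gives $W_{k+1}\le W_k-\frac12\alpha_k\pi_k$, whether or not the option in Step 3 is used. A rejected step gives $W_{k+1}=\tilde\phi(x_k)+\vartheta\le W_k+\vartheta$.

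Let $\mathcal K$ be the set of accepted iterations. For every iterate $x_K$, summation and Lemma 3.4 yield

$$\frac12\sum_{k\in\mathcal K,\ k<K}\min\Big(\pi_k,\frac{\pi_k^2}{\bar M}\Big)\le W_0-W_K+R\vartheta\le\tilde\phi(x_0)-\tilde\phi(x_K)+(R+1)\vartheta.\tag{12}$$

Suppose that the algorithm does not stop. If the left-hand side is unbounded in $K$, then (b) holds. Otherwise its terms tend to zero and eventually equal $\pi_k^2/\bar M$. Since $\mathcal K$ omits at most $R$ indices, (c) follows.

If $\phi(x_0)-\inf\phi\le D$, then $\tilde\phi(x_0)-\tilde\phi(x_K)\le D+2L\epsilon_F\le D+\vartheta$. Each accepted iteration with $\pi_k>\tau$ contributes at least $\min(\tau,\tau^2/\bar M)$ to the sum in (12). Adding the at most $R$ rejected iterations gives (11). The last claim follows from Lemma 3.1(b). ∎

**Interpretation of Theorem 3.5.** The level $\delta_*$ is proportional to the noise. It does not depend on the curvature of $F$, on the matrices $B_k$, or on $M_0$. Without noise, (11) is an $O(\tau^{-2})$ bound as in [7]. For smooth problems, where $\omega(y)=y$ and $m=L=1$, we obtain $\delta_*=\gamma\epsilon_{F'}$.

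In the notation of [10], and for an initial radius $\Delta_0\le1$, the second term in the definition of $\delta_{\max}$ gives

$$\delta_{\max}\ge\frac{\Delta^{\rm LP}_{\max}}{\rho_u\eta}\,L(2\epsilon_F+\gamma\epsilon_{F'})\ge\frac{\Delta^{\rm LP}_{\max}}{\rho_u\eta}\,\delta_*.$$

The factor exceeds one, and it equals $1000$ for the parameters used there. The first term in $\delta_{\max}$ shows that $\delta_*/\delta_{\max}\to0$ as the noise vanishes. For the penalized quadratic problem in [10, Section 4.1], the reported value is $\delta_{\max}\approx6000$. With $m=1$, $\sigma=10^{-2}\sqrt8$, $\epsilon_F=10^{-1}$, $\epsilon_{F'}=10^{-5}$, and an $\ell^1$ or $\ell^\infty$ trust region, (3) gives $\delta_*<0.003$.

### 3.5 Unknown Noise Levels

Like the method of [10], Algorithm 1 uses the noise levels. A single chain with prescribed step sizes does not.

**Theorem 3.6.** Suppose that (1) and Assumptions 1–3 hold and that $\phi(x_0)-\inf\phi\le D$. Run a chain of $K$ steps with $\alpha_k=K^{-1/2}$. Then

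$$\min_{k<K}\tilde\Psi_k\le\frac1K\sum_{k<K}\tilde\Psi_k\le\delta_*+\frac{D+\frac52\delta_*+\frac12H}{\sqrt K}.\tag{13}$$

Moreover, let $\hat x_K$ be an iterate $x_k$, $k<K$, that minimizes the computable quantity $\chi_k:=\omega(z_k)-\tilde\ell_k(d_k^{\rm LP})$. With $E:=L(\epsilon_F+\gamma\epsilon_{F'})$, we have

$$\Psi(\hat x_K)\le2E+\frac{D+2E+\frac32H}{\sqrt K}.\tag{14}$$

*Proof.* Inequality (13) is Lemma 3.3 divided by $\sqrt K$.

Let $\bar E:=E+\frac12\gamma^2LL^{F'}K^{-1/2}$. Induction in (6) gives $L\|e_k\|\le\bar E$, so $|\omega(z_k)-\phi(x_k)|\le\bar E$ for $0\le k\le K$. Summing (5), we get

$$\sqrt K\,\min_{k<K}\chi_k\le\omega(z_0)-\omega(z_K)+\beta\gamma^2\le D+2\bar E+\beta\gamma^2.$$

On the unit trust region, $\tilde\ell_k$ differs from its noiseless counterpart by at most $E$. Hence

$$\Psi(x_k)\le\phi(x_k)-\tilde\ell_k(d_k^{\rm LP})+E\le\chi_k+\bar E+E.$$

Together with $\frac32\gamma^2LL^{F'}+\beta\gamma^2\le\frac32H$, these two estimates give (14). ∎

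## 4 Worst-case Examples

We first examine the algorithm of [10] and then prove lower bounds that apply to whole classes of methods. We use the convention $\operatorname{sgn}0:=1$. Let $t_*$ be a maximizer in (3) and $s_*:=\sqrt{L^2-t_*^2}$, so that

$$\delta_*=s_*\epsilon_F+t_*\gamma\epsilon_{F'}.$$

### 4.1 Cycling of the Stabilized Algorithm

The algorithm of [10] adds a constant $\vartheta'\ge L(2\epsilon_F+\epsilon_{F'})/(1-\rho_u)$ to the actual and the predicted reduction. If a full LP step achieves a ratio of at least $\rho_s\in(\rho_u,1)$, it is accepted and both trust-region radii may be kept.

**Proposition 4.1.** Let $n=p=1$, $\|\cdot\|_{\rm LP}=|\cdot|$, $\omega(y)=y$, and $F(x)=\sqrt{1+x^2}$. Suppose that $r:=\sqrt{\vartheta'(1-\rho_s)/(2\rho_s)}$ lies in $(0,\frac12]$. Then the algorithm of [10] has an admissible run with $\tilde\Psi(x_k)=\Psi(x_k)\ge r/\sqrt2$ for all $k$.

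*Proof.* Take zero errors, which are admissible at all noise levels. Let $B_k=0$ and $x_0=r$, and let both radii equal $2r$. The full LP step leads from $\pm r$ to $\mp r$. Its actual reduction is zero and its predicted reduction is at most $2r^2$. The stabilized ratio is therefore at least $\vartheta'/(2r^2+\vartheta')=\rho_s$. Keeping the radii produces a cycle, along which the criticality is $r/\sqrt{1+r^2}$. ∎

The square root in $\delta_{\max}$ thus cannot be removed by a sharper analysis of that algorithm.

### 4.2 Empty Critical Regions

**Theorem 4.2.** Let $n\ge1$, $p\ge2$, a norm $\|\cdot\|_{\rm LP}$, constants $0\le m\le L$ with $L>0$, and noise levels $\epsilon_F,\epsilon_{F'}\ge0$ be given. There are a polyhedral $\omega$ satisfying Assumption 1, a linear $F$ with $\phi\ge0$, and errors satisfying (1), such that

$$C(\delta)=\emptyset\qquad\text{for all }\delta<\delta_*.$$

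*Proof.* Let

$$\omega(y):=t_*y_1+\frac{s_*}{\sqrt{p-1}}\sum_{i=2}^p|y_i|.$$

Every element of $\Lambda$ has norm between $t_*\ge m$ and $\sqrt{t_*^2+s_*^2}=L$. For the unit vectors $v_1:=(1,0,\dots,0)^T$ and $v_2:=(0,1,\dots,1)^T/\sqrt{p-1}$, we have $\omega(\xi v_1+\zeta v_2)=t_*\xi+s_*|\zeta|$.

By the definition of $\gamma$, there is $u\in\mathbb R^n$ with $\|u\|=1$ and $\|\gamma u\|_{\rm LP}=1$. With $\theta(x):=\operatorname{sgn}\langle u,x\rangle$, define

$$F(x):=\frac{\epsilon_F}{\gamma}\langle u,x\rangle v_2,\qquad\delta_F(x):=\epsilon_F\theta(x)v_2,\qquad\delta_{F'}(x):=\epsilon_{F'}\theta(x)v_1u^T.$$

Then $\phi\ge0$ and $\tilde\phi(x)=\phi(x)+s_*\epsilon_F$. The feasible step $d:=-\theta(x)\gamma u$ gives

$$\tilde F(x)+\tilde F'(x)d=F(x)-\gamma\epsilon_{F'}v_1,$$

where $\omega$ takes the value $\phi(x)-t_*\gamma\epsilon_{F'}$. Hence $\tilde\Psi(x)\ge s_*\epsilon_F+t_*\gamma\epsilon_{F'}=\delta_*$ for every $x$. ∎

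No algorithm, whatever its cost or its knowledge of the problem, can therefore satisfy Theorem 3.5 with a smaller level. The example uses an ordinary $\ell^1$-penalty function. In particular, for the fixed function $\omega(y)=y_1+\nu\sum_{i\ge2}|y_i|$, the exact worst-case level is $\nu\sqrt{p-1}\,\epsilon_F+\gamma\epsilon_{F'}$ whenever $\nu\sqrt{p-1}\,\gamma\epsilon_{F'}\le\epsilon_F$.

### 4.3 The Number of Evaluations

We use the following result of Carmon, Duchi, Hinder, and Sidford [6, Theorem 1, for Lipschitz gradients]. There is an absolute constant $c_0>0$ with this property. For all $L_f,D_f,\varepsilon>0$ and every deterministic method that is defined in all dimensions and queries values and derivatives, there is a smooth $f$ with $L_f$-Lipschitz gradient and $f(0)-\inf f\le D_f$ on which the first query point with $\|\nabla f\|\le\varepsilon$ has index at least $c_0L_fD_f\varepsilon^{-2}$.

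**Proposition 4.3.** Let $\|\cdot\|_{\rm LP}=\|\cdot\|$. Fix $m$, $L$, and the noise levels with $m>0$ or $\epsilon_{F'}>0$, so that $t_*>0$. For all $L^{F'},D,\tau>0$ and every deterministic method, there is an instance satisfying (1), Assumptions 1 and 2, and $\phi(0)-\inf\phi\le D$, on which the first query point in $C(\delta_*+\tau)$ has index at least

$$\frac{c_0\,t_*L^{F'}D}{4\tau^2}.$$

*Proof.* Choose $h\in(0,1)$ with $\sqrt{1-h^2}\,(2\tau+t_*\epsilon_{F'})\ge\tau+t_*\epsilon_{F'}$. Let $f$ have an $L^{F'}$-Lipschitz gradient and satisfy $f(0)-\inf f\le D/t_*$. For $x=(w,\xi)$ with $\xi\in\mathbb R$, define

$$\omega(y):=t_*y_1+s_*|y_2|,\qquad F(w,\xi):=\big(f(w),\ \epsilon_F\xi/h\big)^T.$$

Let $u(w):=\nabla f(w)/\|\nabla f(w)\|$, or the first coordinate vector if the gradient vanishes. Add the error $\epsilon_F\operatorname{sgn}\xi$ to the second component of $F$, and add $(\epsilon_{F'}u(w)^T,0)$ to the first row of $F'$. This instance satisfies the stated conditions. The unit step $d:=-(\sqrt{1-h^2}\,u(w),\ h\operatorname{sgn}\xi)$ shows that

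$$\tilde\Psi(w,\xi)\ge s_*\epsilon_F+t_*\sqrt{1-h^2}\,\big(\|\nabla f(w)\|+\epsilon_{F'}\big).$$

By the choice of $h$, every $(w,\xi)\in C(\delta_*+\tau)$ satisfies $\|\nabla f(w)\|\le2\tau/t_*$.

The noisy data at $(w,\xi)$ can be computed from $f(w)$ and $\nabla f(w)$. The given method therefore induces a deterministic method for $f$ with the same number of queries. We apply the cited bound with $L_f=L^{F'}$, $D_f=D/t_*$, and $\varepsilon=2\tau/t_*$. ∎

Thus the exponent in (11) is optimal among bounds that, like (11), depend neither on the dimension nor on the size of $F'$.

### 4.4 Noiseless Criticality

Both coefficients in the limit $2L\epsilon_F+2L\gamma\epsilon_{F'}$ of (14) are optimal when the noise levels are unknown.

**Proposition 4.4.** Consider a deterministic method that receives only $\omega$, $\|\cdot\|_{\rm LP}$, $x_0$, a budget $K$, and access to $\tilde F$ and $\tilde F'$. Suppose that there are constants $c_1,c_2$ such that its output satisfies

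$$\Psi(\hat x_K)\le L(c_1\epsilon_F+c_2\gamma\epsilon_{F'})+o(1)\qquad(K\to\infty),$$

uniformly over every family of instances that share $\omega$, the norm, the noise levels, and finite bounds $L^{F'}$ and $D$. Then $c_1\ge2$ and $c_2\ge2$.

*Proof.* See Appendix A. ∎

## 5 Conclusion

Under bounded noise, the smallest critical region that can be guaranteed for (P) has the level $\delta_*$ in (3). Successive linear programming approaches this level at the optimal rate if the model is built on a filtered function value and the noise allowance is granted once per chain.

Our optimality statements concern the class of problems with given constants $m$ and $L$. A particular $\omega$ may admit a smaller level. We also leave open the best constants for the noiseless measure $\Psi$ when the noise levels are known, as well as the local rate and the numerical performance of Algorithm 1.

## A Proofs

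*Proof of Lemma 3.1.* Let $c$ be the element of least norm in $\Lambda$. For $\lambda\in\Lambda$ we have $\langle c,\lambda-c\rangle\ge0$, and hence

$$\|\lambda-c\|^2=\|\lambda\|^2-\|c\|^2-2\langle c,\lambda-c\rangle\le\sigma^2.$$

This proves (a) and shows that $\omega-\langle c,\cdot\rangle$ is $\sigma$-Lipschitz. Consequently, for fixed $w$, the function $y\mapsto\omega(y)-\omega(y+w)$ is $2\sigma$-Lipschitz.

Let $\|d\|_{\rm LP}\le1$ and consider $\omega(F(x))-\omega(F(x)+F'(x)d)$. Replacing $F(x)$ by $\tilde F(x)$ changes this quantity by at most $2\sigma\epsilon_F$. Then replacing $F'(x)$ by $\tilde F'(x)$ changes it by at most $L\gamma\epsilon_{F'}$. Maximizing over $d$ and using (4) gives (b). ∎

*Proof of Proposition 4.4.* Let $n=1$, $\|\cdot\|_{\rm LP}=|\cdot|$, $x_0=0$, and $h\in(0,1)$.

For $c_1$, take $\omega(y):=\max(y_1+hy_2,\,-y_1-h^2y_2)$, so that $L=\sqrt{1+h^2}$. Supply the data $\tilde F(x)=(0,x)^T$ and $\tilde F'(x)=(0,1)^T$. These are exact data for an instance with $\Psi(x)\ge h^2\min(|x|,1)$. The hypothesis with zero noise therefore forces $\hat x_K\to0$.

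The same data arise from $F(x)=(\epsilon_F,x)^T$ with $\epsilon_F=h(1+h)/2$ and $\epsilon_{F'}=0$. For this instance $\phi$ is bounded below, and $\Psi(0)\ge\phi(0)-\phi(-1)=h$. Continuity of $\Psi$ gives

$$h\le c_1\sqrt{1+h^2}\;\frac{h(1+h)}2.$$

Dividing by $h$ and letting $h\to0$ yields $c_1\ge2$.

For $c_2$, take $p=1$ and $\omega(y)=y$, and supply $\tilde F\equiv0$ and $\tilde F'\equiv1$. This determines $\hat x_K$. The data are consistent with

$$F(x):=h\tanh\big(2(x-\hat x_K)/h\big)$$

for $\epsilon_F=h$ and $\epsilon_{F'}=1$. The bounds $L^{F'}=4/h$ and $D=2h$ hold for every $K$. Since $\Psi(\hat x_K)=|F'(\hat x_K)|=2$, the hypothesis gives $2\le c_1h+c_2$. Letting $h\to0$ yields $c_2\ge2$. ∎
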